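# One Inequality at Two Points: A Short Proof of Consistency and Asymptotic Normality for HellingerIEP

Claude

*Autonomous unpublished manuscript*

## Abstract

HellingerIEP estimates importance weights under covariate shift by minimizing a regularized Hellinger criterion over nonnegative kernel coefficients. Its main theorem gives root-$n$ consistency, uniform convergence of the weights, and a Gaussian limit when the population solution is interior. We prove the whole theorem by evaluating one elementary inequality at two explicit points. At the population solution, the inequality gives the rate, including on the boundary. At the predicted linear expansion of the estimator, it gives the Gaussian limit. The only probabilistic tools are the ordinary central limit theorem and Slutsky's lemma. No uniform convergence of criteria is needed, and no random matrix is inverted. The same calculation gives a linearization error of order $1/n$ and, in the interior case, allows unbounded covariates.

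## 1 Introduction

A predictor trained on one population must often be used on another. When only the covariate distribution changes, the training sample can be reweighted by the ratio of target to source densities (Shimodaira, 2000). Song et al. (2026) proposed HellingerIEP to estimate this ratio. Their Theorem 3.1 shows that the estimator converges to a regularized population solution at rate $n^{-1/2}$, and that it is asymptotically normal if no population coefficient vanishes.

Their proof follows the classical plan of expanding the score equation satisfied by the estimator. This plan requires proving consistency first, then showing that the estimator is interior with probability tending to one. It next controls the Hessian along a random segment and inverts the resulting random matrix. Song et al. carry it out with seven lemmas, including two covering arguments and a Hoeffding bound.

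General theory offers other routes. The shortest one known to us is the convexity method of Hjort & Pollard (1993). It combines a quadratic expansion with two lemmas: pointwise convergence of random convex functions is locally uniform, and uniformly close criteria have close minimizers. Those lemmas concern open parameter sets, so the boundary case needs a further argument. Kuchibhotla (2018) obtains deterministic expansions from the Banach fixed-point theorem, at the cost of controlling the Hessian over a ball. Brunel (2025) treats general convex constraints, using uniform convergence of convex functions and directional derivatives of metric projections.

The ridge penalty in HellingerIEP makes these tools unnecessary. The distance from any feasible point to the estimator is bounded by a constant times the norm of the gradient at that point. We can therefore write down the expected answer and check that its gradient is small. This device comes from convex optimization, and Section 2.1 credits its earlier uses.

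This note makes one main contribution and two smaller ones. First, we give a self-contained proof of the full theorem, consisting of one short lemma and three steps. Second, that proof bounds the linearization error by $O_p(n^{-1})$. Third, in the interior case it replaces compactness of the covariate space by finiteness of the variances in the limit law.

## 2 The HellingerIEP Objective

Let $P_S$ and $P_T$ be the source and target covariate laws on $\mathcal X\subseteq\mathbb R^d$. Let $P_{n,S}$ and $P_{n,T}$ be the empirical measures of samples of sizes $n_S$ and $n_T$. We write $Pf=\int f\,dP$, and $\|\cdot\|$ denotes the Euclidean norm. Given a kernel $K$ and centers $c_1,\dots,c_M$, set

$$\phi(x)=\big(K(x,c_1),\dots,K(x,c_M)\big)^\top,\qquad g_\beta=\beta^\top\phi,\qquad \mathcal C=[0,\infty)^M\setminus\{0\}.$$

For probability measures $P$ and $Q$ on $\mathcal X$, consider

$$F(\beta)=Pg_\beta+Q(1/g_\beta)+\frac\lambda2\|\beta\|^2,\qquad\beta\in\mathcal C.\tag{1}$$

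The choice $(P,Q)=(P_{n,S},P_{n,T})$ gives the empirical objective $\widehat J_{n,\lambda}$, with minimizer $\widehat\beta_n$. The choice $(P_S,P_T)$ gives the population objective $J_\lambda$, with minimizer $\beta^\star_\lambda$. The associated functions and weights are

$$\widehat g_n=g_{\widehat\beta_n},\qquad \widehat w_n=\widehat g_n^{\,2},\qquad g^\star_\lambda=g_{\beta^\star_\lambda},\qquad w^\star_\lambda=(g^\star_\lambda)^2.$$

### 2.1 Connection to Newton's Method

Lemma A.1 shows that the minimizer $\bar\beta$ of $F$ satisfies

$$\frac\lambda2\|b-\bar\beta\|^2\le\nabla F(b)^\top(b-\bar\beta)\qquad\text{for every }b\in\mathcal C.\tag{2}$$

This inequality is deterministic, so $b$ may depend on the data. We apply it to the empirical objective at

$$b=\beta^\star_\lambda\qquad\text{and}\qquad b=\beta^\star_\lambda-\big[\nabla^2J_\lambda(\beta^\star_\lambda)\big]^{-1}\nabla\widehat J_{n,\lambda}(\beta^\star_\lambda).\tag{3}$$

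The second point is a Newton step from the first, taken with the population Hessian.

The ingredients are not new. Inequality (2) is a standard consequence of strong convexity, and bounding the gradient after a Newton step belongs to the usual analysis of that method (Boyd & Vandenberghe, 2004, §§9.1.2 and 9.5.3). The closest precedent is Koh et al. (2019, Proposition 1), who combine the two to approximate the effect of deleting training points. Louart (2026, Lemma 3.5) uses the unconstrained gradient bound in a leave-one-out analysis of regularized M-estimators. Comparing an estimator with the minimizer of a quadratic approximation is also central to Hjort & Pollard (1993). Finally, our bound at the first point is a standard comparison of optimizers (Wilson et al., 2020, Lemma 1), and it agrees with Lemma C.3 of Song et al. up to a factor of two. Our observation is that these two evaluations prove the entire theorem.

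## 3 Theoretical Results

We work under the hypotheses of Song et al. (2026), with their numbering.

**Assumption 3.1.** *The kernel is continuous, $\mathcal X$ is compact, and the centers are fixed. For some $0<\kappa_0<\kappa_1<\infty$, every coordinate of $\phi$ takes values in $[\kappa_0,\kappa_1]$.*

**Assumption 3.2.** *The two samples are i.i.d. from $P_S$ and $P_T$, respectively, and are independent of each other. As $n=n_S+n_T\to\infty$, the fraction $n_S/n$ tends to $\rho\in(0,1)$.*

**Assumption 3.3.** *Neither $M$ nor $\lambda>0$ varies with $n$.*

**Theorem 3.1** (Consistency and asymptotic normality; Song et al., 2026)**.** *Under Assumptions 3.1–3.3, both minimizers exist and are unique, and*

$$\widehat\beta_n\xrightarrow{p}\beta^\star_\lambda,\tag{4}$$

$$\sup_{x\in\mathcal X}|\widehat g_n(x)-g^\star_\lambda(x)|\xrightarrow{p}0,\tag{5}$$

$$\sup_{x\in\mathcal X}|\widehat w_n(x)-w^\star_\lambda(x)|\xrightarrow{p}0,\tag{6}$$

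$$\|\widehat\beta_n-\beta^\star_\lambda\|=O_p(n^{-1/2}).\tag{7}$$

*When every coordinate of $\beta^\star_\lambda$ is positive, we also have*

$$\sqrt n\,(\widehat\beta_n-\beta^\star_\lambda)\xrightarrow{d}\mathcal N\big(0,\ A_\lambda^{-1}\Sigma_\lambda A_\lambda^{-1}\big),\tag{8}$$

*with*

$$A_\lambda=\nabla^2J_\lambda(\beta^\star_\lambda),\qquad \Sigma_\lambda=\frac1\rho\operatorname{Var}_{P_S}[\phi]+\frac1{1-\rho}\operatorname{Var}_{P_T}\!\left[\frac{\phi}{(g^\star_\lambda)^2}\right].$$

Appendix A contains the complete proof. Statements (4)–(7) allow coefficients of $\beta^\star_\lambda$ to vanish. In the interior case, we obtain (8) from the stronger statement

$$\widehat\beta_n-\beta^\star_\lambda=-A_\lambda^{-1}\nabla\widehat J_{n,\lambda}(\beta^\star_\lambda)+O_p(n^{-1}).\tag{9}$$

Assumption 3.1 excludes Gaussian covariates, a limitation that Song et al. point out. Because $\kappa_0$ and $\kappa_1$ do not appear in (2), the same proof works under moment conditions.

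**Proposition 3.1** (Unbounded covariates)**.** *Keep Assumptions 3.2 and 3.3. In place of Assumption 3.1, let $\mathcal X$ be any Borel set and let $\phi:\mathcal X\to(0,\infty)^M$ be fixed and continuous, with*

$$P_S\|\phi\|^2<\infty,\qquad P_T\|\phi\|^{-2}<\infty.$$

*If $J_\lambda$ has a minimizer $\beta^\star_\lambda\in(0,\infty)^M$, then (4) and (7)–(9) hold. If $\phi$ is also bounded, then (5) and (6) hold.*

See Appendix B for the proof. At an interior solution, $g^\star_\lambda$ lies between two positive multiples of $\|\phi\|$. The moment conditions therefore say exactly that the two variances in $\Sigma_\lambda$ are finite. For example, they hold for $K(x,c)=\exp\{-\|x-c\|^2/(2\sigma^2)\}$ and $P_T=\mathcal N(\mu,I_d)$ whenever $\sigma^2>2$.

## 4 Discussion and Conclusion

The simplification comes from expanding the gradient at an explicit candidate instead of solving the score equation at the unknown estimator. The table lists what each route requires.

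| Task | Song et al. | Convexity method | This proof |
|---|---|---|---|
| Rate, boundary allowed | Lemmas C.1–C.3, C.6 | Separate argument | (2) at the first point |
| Convergence uniform in $\beta$ | Lemmas C.4, C.5, C.7 | Pointwise-to-uniform lemma | Not needed |
| Linearization | Consistency, interiority of $\widehat\beta_n$, integrated Hessian and its inverse | Quadratic expansion and nearness-of-minimizers lemma | One scalar identity and (2) at the second point |

The argument relies on a fixed positive penalty and a smooth loss, so it does not replace the general convexity theory. Like the original theorem, it concerns $w^\star_\lambda$, which may differ from the true density ratio. It does not treat growing dictionaries or centers chosen from the fitting sample.

## AI Use Statement

A large language model produced the text and proofs of this note.

## References

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

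Victor-Emmanuel Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

Nils Lid Hjort and David Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. Available as arXiv:1107.3806.

Pang Wei Koh, Kai-Siang Ang, Hubert H. K. Teo, and Percy Liang. On the accuracy of influence functions for measuring group effects. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1905.13289.

Arun Kumar Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

Cosme Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.

Hidetoshi Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

Tengyu Song, David Kepplinger, and Anand N. Vidyashankar. HellingerIEP: Stable domain adaptation under contaminated covariate shift. arXiv:2612.15735, 2026. References to its proof and discussion follow the conference-submission version; Theorem 3.1 is the same in both.

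Ashia Wilson, Maximilian Kasy, and Lester Mackey. Approximate cross-validation: Guarantees for model assessment and selection. In *International Conference on Artificial Intelligence and Statistics*, 2020. arXiv:2003.00617.

## A Proof of Theorem 3.1

We use two textbook facts. The central limit theorem says that $k^{-1/2}\sum_{i\le k}(Y_i-\mathbb EY_1)\xrightarrow{d}\mathcal N(0,\operatorname{Var}Y_1)$ for i.i.d. square-integrable vectors. Slutsky's lemma says that adding an $o_p(1)$ term, or multiplying by scalars tending to one, preserves a limit in distribution.

For $\beta\in\mathcal C$, Assumption 3.1 gives $\kappa_0\|\beta\|_1\le g_\beta\le\kappa_1\|\beta\|_1$. Since $\phi$ is bounded, each point of $\mathcal C$ has a neighborhood in $\mathbb R^M$ on which $g_\beta(x)$ is bounded away from zero, uniformly in $x$. We may therefore differentiate (1) under the integral:

$$\nabla F(\beta)=P\phi-Q\!\left[\frac{\phi}{g_\beta^2}\right]+\lambda\beta,\qquad \nabla^2F(\beta)=2Q\!\left[\frac{\phi\phi^\top}{g_\beta^3}\right]+\lambda I_M.\tag{10}$$

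In particular, $A_\lambda\succeq\lambda I_M$ is invertible.

### A.1 Proof of the Auxiliary Lemma

**Lemma A.1.** *Under Assumption 3.1 and $\lambda>0$, every objective $F$ of the form (1) has a unique minimizer $\bar\beta$ on $\mathcal C$. It satisfies (2), and*

$$\nabla F(\bar\beta)^\top(b-\bar\beta)\ge0\qquad\text{for every }b\in\mathcal C.\tag{11}$$

*Proof.* The function $F$ is continuous on $\mathcal C$, and $F(\beta)\ge\kappa_0\|\beta\|_1+(\kappa_1\|\beta\|_1)^{-1}$. Its sublevel sets are thus bounded and bounded away from the origin, hence compact. So a minimizer $\bar\beta$ exists. The derivative of $F$ at $\bar\beta$ along the segment to $b$, which lies in $\mathcal C$, must be nonnegative. This is (11).

For $u,v>0$,

$$\frac1u-\frac1v+\frac{u-v}{v^2}=\frac{(u-v)^2}{uv^2}\ge0.$$

Take $u=g_{\bar\beta}(x)$ and $v=g_b(x)$, and integrate against $Q$. Expanding the linear and quadratic terms of (1) exactly, we get

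$$0\ge F(\bar\beta)-F(b)\ge\nabla F(b)^\top(\bar\beta-b)+\frac\lambda2\|\bar\beta-b\|^2,$$

which is (2). If $b$ is also a minimizer, then (11) with the two points exchanged makes the right side of (2) nonpositive. Hence $b=\bar\beta$. □

### A.2 Proof of the Main Theorem

*Proof of Theorem 3.1.* Abbreviate $\widehat J=\widehat J_{n,\lambda}$, $J=J_\lambda$, $\beta^\star=\beta^\star_\lambda$, $g=g^\star_\lambda$, and $A=A_\lambda$. Lemma A.1 gives existence and uniqueness of both minimizers.

**Step 1: the score.** By (10),

$$\xi_n:=\nabla\widehat J(\beta^\star)-\nabla J(\beta^\star)=(P_{n,S}-P_S)\phi-(P_{n,T}-P_T)(\phi/g^2).$$

The two terms are independent, and each is a centered average of bounded i.i.d. vectors. Since $n/n_S\to1/\rho$ and $n/n_T\to1/(1-\rho)$, the central limit theorem gives

$$\sqrt n\,\xi_n\xrightarrow{d}\mathcal N(0,\Sigma_\lambda),\qquad\text{and hence}\qquad \xi_n=O_p(n^{-1/2}).\tag{12}$$

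**Step 2: the first point.** Apply (2) to $\widehat J$ with $b=\beta^\star$, and then (11) to $J$ with $b=\widehat\beta_n$:

$$\frac\lambda2\|\beta^\star-\widehat\beta_n\|^2\le\nabla\widehat J(\beta^\star)^\top(\beta^\star-\widehat\beta_n)\le\xi_n^\top(\beta^\star-\widehat\beta_n).$$

By Cauchy–Schwarz, $\|\widehat\beta_n-\beta^\star\|\le2\|\xi_n\|/\lambda$. This proves (7) and (4). Statements (5) and (6) follow from

$$\delta_n:=\sup_{\mathcal X}|\widehat g_n-g|\le\sqrt M\,\kappa_1\|\widehat\beta_n-\beta^\star\|,\qquad \sup_{\mathcal X}|\widehat g_n^{\,2}-g^2|\le\delta_n\big(\delta_n+2\kappa_1\|\beta^\star\|_1\big).$$

**Step 3: the second point.** Suppose that $\beta^\star$ is interior. Then $\nabla J(\beta^\star)=0$, so $\nabla\widehat J(\beta^\star)=\xi_n$. Define

$$h_n=-A^{-1}\xi_n,\qquad b_n=\beta^\star+h_n,\qquad \varepsilon_n=\max_m\frac{|h_{n,m}|}{\beta^\star_m}.$$

By (12), both $h_n$ and $\varepsilon_n$ are $O_p(n^{-1/2})$. We may therefore work on the event $\{\varepsilon_n\le1/2\}$, whose probability tends to one. On this event, $b_n\in\mathcal C$.

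Write $g_{b_n}=g\,(1+t)$, where $t=h_n^\top\phi/g$. The coordinates of $\phi$ are positive, so $|t(x)|\le\varepsilon_n$ for every $x$. Direct algebra gives

$$\frac1{(1+t)^2}=1-2t+R,\qquad R=t^2\left\{\frac2{1+t}+\frac1{(1+t)^2}\right\}\in[0,\,8\varepsilon_n^2].$$

Substitute this into (10), and let $H_n=\nabla^2\widehat J(\beta^\star)$. Since $\xi_n=-Ah_n$,

$$\nabla\widehat J(b_n)=\xi_n+H_nh_n-P_{n,T}(R\phi/g^2)=(H_n-A)h_n-P_{n,T}(R\phi/g^2).$$

The matrix $H_n-A=2(P_{n,T}-P_T)(\phi\phi^\top/g^3)$ is another centered average of bounded i.i.d. terms, so it is $O_p(n^{-1/2})$. Applying (2) to $\widehat J$ with $b=b_n$, and then Cauchy–Schwarz, we obtain

$$\frac\lambda2\|\widehat\beta_n-b_n\|\le\|\nabla\widehat J(b_n)\|\le\|(H_n-A)h_n\|+8\varepsilon_n^2\,P_{n,T}\|\phi/g^2\|=O_p(n^{-1}).$$

This is (9). Thus $\sqrt n(\widehat\beta_n-\beta^\star)=-A^{-1}\sqrt n\,\xi_n+o_p(1)$, and (8) follows from (12), Slutsky's lemma, and the symmetry of $A$. □

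**Remark A.1** (Measurability)**.** *The first inequality chain in Step 2 is deterministic and applies to any two objectives of the form (1). Apply it to the empirical objectives of two data sets. Since $\phi$ is continuous, it shows that $\widehat\beta_n$ is a continuous, hence measurable, function of the observations.*

## B Proof of Proposition 3.1

*Proof.* An empirical objective involves $\phi$ only at finitely many points. On those points, its coordinates are bounded above and away from zero. Lemma A.1 and Remark A.1 therefore still apply to empirical objectives.

For $\beta\in(0,\infty)^M$, we have $g_\beta\ge(\min_m\beta_m)\|\phi\|$. Hence, for all $\beta$ in a neighborhood of $\beta^\star_\lambda$, the functions

$$\frac1{g_\beta},\qquad\frac{\|\phi\|}{g_\beta^2},\qquad\frac{\|\phi\|^2}{g_\beta^3}$$

are bounded by a fixed multiple of $\|\phi\|^{-1}\in L^2(P_T)$. Dominated convergence gives (10) for $J_\lambda$ on that neighborhood. Interiority gives $\nabla J_\lambda(\beta^\star_\lambda)=0$, so (11) holds for $J_\lambda$.

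The same bounds, together with $P_S\|\phi\|^2<\infty$, show that the summands in $\xi_n$ and $H_n-A$ are square integrable. They also give $P_{n,T}\|\phi/g^2\|=O_p(1)$ by Markov's inequality. Steps 1–3 now yield (4) and (7)–(9) unchanged. The deduction of (5) and (6) in Step 2 uses only an upper bound on $\phi$. □
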